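# Sharp ergodic rates for the objective function values of a forward-backward primal-dual splitting algorithm in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the objective function values along averaged iterates of Vũ's primal-dual algorithm, assuming that a primal-dual solution exists and that the step sizes satisfy a standard convergence condition. We prove the rate $\mathcal O(1/N)$ in arbitrary Hilbert spaces when the linearly composed functions are continuous at the point corresponding to the weak limit of the iterates. No weaker condition on these functions and this point suffices. When the point lies on the boundary of a finite-dimensional domain, the sign of one limit separates the rate $\mathcal O(1/N)$ from eventual infeasibility. If, in either favourable case, the primal or the dual sequence converges strongly, an explicit reweighting of the same iterates achieves $o(1/N)$. Strong convergence cannot be omitted here: on a fixed problem in $\ell^2$, every convex combination of the first $N$ iterates has error at least $c/N$, for all $N$.

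**Key Words.** convex optimization, primal-dual splitting, ergodic convergence rate, objective function values, weak convergence, lower bounds

**AMS subject classification.** 47H05, 65K05, 90C25

## 1 Introduction and preliminaries

Primal-dual splitting algorithms minimize sums of smooth, nonsmooth and linearly composed convex functions by treating each ingredient separately. The method of Chambolle and Pock [7] and its forward-backward extensions by Condat [9] and Vũ [20] are standard tools of this kind in imaging and in large-scale optimization.

Their speed is usually measured by a primal-dual gap restricted to bounded sets. At the average of the first $N$ iterates this gap is $\mathcal O(1/N)$ (see [4, 7, 8, 11]). Gap estimates of this order have been extended to larger step sizes by Banert, Upadhyaya and Giselsson [1] and by Dai and Yan [10], and to increasing weights in [13]. Variants with momentum, such as the one in [17], change the iteration and are not considered here.

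A restricted gap does not by itself bound the error in the objective function, which may even be infinite at the averages. Boţ and Csetnek [4, Theorem 9] obtained the rate $\mathcal O(1/N)$ for this error in two situations. In the first, the linearly composed functions are Lipschitz continuous. In the second, they are finite everywhere and one of the following conditions holds:

- (d1) the primal space is finite-dimensional;
- (d2) the dual spaces are finite-dimensional;
- (d3) the smooth term is strongly convex.

The related results known to us also rely on Lipschitz continuity on a set containing the averages, either assumed or derived from finite dimensionality (see [5, 8, 12]). In infinite dimensions a finite convex function can be unbounded on a ball, as $w\mapsto\sum_{j\geq1}w(j)^{2j}$ is on $\ell^2$. Moreover, strong convergence of averages cannot be taken for granted, even for firmly nonexpansive iterations [3].

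We improve the statements of [4, Theorem 9] on objective function values in three ways. We assume throughout that the iterates converge weakly to a primal-dual solution with square summable steps. This is guaranteed under the hypotheses of [4], and also for the larger step sizes just mentioned (Remark 3).

1. Conditions (d1)–(d3) are not needed, and finiteness everywhere can be replaced by continuity at the single point determined by the weak limit (Theorem 5(a)). This condition is also necessary, in the sense of Proposition 12.
2. If the blocks in which continuity fails are finite-dimensional, the rate $\mathcal O(1/N)$ persists whenever a certain margin $\mu$ is positive, and the averages are eventually infeasible if $\mu<0$ (Theorem 5(b)). This covers objectives that are discontinuous at the solution. For $\mu=0$ the values can be finite and diverge (Example 13).
3. In the first case, and in the second with $\mu>0$, each of (d1)–(d3) yields the faster rate $o(1/N)$ for an explicit convex combination of the iterates. It is enough that one of the two sequences, primal or dual, converges strongly (Theorem 5(c)). In general, no choice of weights improves on $1/N$ (Theorem 15).

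Two familiar devices enter the proofs: absorbing an error by mixing with a strictly feasible point, as in Robinson's error bound [19], and averaging over the second half of the iterates [18]. Our main observation is that, by Mazur's lemma, the ordinary average already contains enough strictly feasible points to absorb the splitting error. A second one is that strong convergence of one sequence forces the other to oscillate slowly.

Section 2 contains the main theorem and its proof. Section 3 shows by examples that its hypotheses and rates are sharp.

All spaces are real Hilbert spaces. We write $\rightharpoonup$ and $\to$ for weak and strong convergence, $\mathbb B(w,\rho)$ for a closed ball, $\delta_C$ for the indicator function of $C$, and $\Gamma(\mathcal H)$ for the set of proper, convex and lower semicontinuous functions on $\mathcal H$. The notation $f^*$, $\partial f$, $\operatorname{prox}_f$ and $f\Box g$ has its usual meaning [2, 21]. For $f\in\Gamma(\mathcal H)$, the interior of $\operatorname{dom}f$ coincides with its algebraic interior and with the set of points at which $f$ is finite and continuous [21, Theorem 2.2.20].

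If $C$ is a nonempty convex proper subset of a finite-dimensional space $\mathcal K$, its *signed distance function* is
$$
d_C(w)=\operatorname{dist}(w,\mathcal K\setminus C)-\operatorname{dist}(w,C)=\inf_{\|y\|=1}\sup_{c\in C}\langle y,c-w\rangle .
$$
It is concave and $1$-Lipschitz continuous. It is nonnegative exactly on $\operatorname{cl}C$ and positive exactly on $\operatorname{int}C$.

### 1.1 Problem formulation

We work in the setting of [4].

**Problem 1** *Let $z\in\mathcal H$ and $f\in\Gamma(\mathcal H)$, and let $h:\mathcal H\to\mathbb R$ be convex with $\eta^{-1}$-Lipschitz continuous gradient, $\eta>0$. For $i=1,\dots,m$, let $r_i\in\mathcal G_i$, let $g_i,l_i\in\Gamma(\mathcal G_i)$ with $l_i$ strongly convex of modulus $\nu_i>0$, and let $L_i:\mathcal H\to\mathcal G_i$ be nonzero, linear and continuous. Minimize*
$$
P(x)=f(x)+\sum_{i=1}^m(g_i\Box l_i)(L_ix-r_i)+h(x)-\langle x,z\rangle
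$$
*and maximize the dual objective*
$$
D(v)=-(f^*\Box h^*)\Big(z-\sum_{i=1}^mL_i^*v_i\Big)-\sum_{i=1}^m\big(g_i^*(v_i)+l_i^*(v_i)+\langle v_i,r_i\rangle\big).
$$

We allow $\eta^{-1}=0$ if $h=0$, and $\nu_i^{-1}=0$ if $l_i=\delta_{\{0\}}$. The function $l_i^*$ is finite and has a $\nu_i^{-1}$-Lipschitz continuous gradient. Consequently
$$
G_i:=g_i\Box l_i\in\Gamma(\mathcal G_i),\qquad G_i^*=g_i^*+l_i^*,\qquad C_i:=\operatorname{dom}G_i=\operatorname{dom}g_i+\operatorname{dom}l_i .
$$
Put $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_m$, $Lx=(L_ix)_i$ and $r=(r_i)_i$. Let $g,l,G$ be the separable sums of the $g_i,l_i,G_i$, and let $\varphi=f+h-\langle\cdot,z\rangle$. Then
$$
P(x)=\varphi(x)+G(Lx-r),\qquad D(v)=-\varphi^*(-L^*v)-G^*(v)-\langle v,r\rangle .
$$
A pair $(\bar x,\bar v)$ is a *primal-dual solution* if
$$
\bar p:=-L^*\bar v\in\partial\varphi(\bar x)\quad\text{and}\quad\bar w:=L\bar x-r\in\partial G^*(\bar v).\tag{1}
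$$
In this case $P(\bar x)=\min P=\max D=D(\bar v)$.

Given $\tau,\sigma_1,\dots,\sigma_m>0$ and $(x_1,v_1)\in\operatorname{dom}f\times\operatorname{dom}g^*$, the algorithm of [20] reads, for $n\ge1$,
$$
\begin{aligned}
x_{n+1}&=\operatorname{prox}_{\tau f}\big[x_n-\tau(L^*v_n+\nabla h(x_n)-z)\big],\\
y_n&=2x_{n+1}-x_n,\\
v_{i,n+1}&=\operatorname{prox}_{\sigma_ig_i^*}\big[v_{i,n}+\sigma_i(L_iy_n-\nabla l_i^*(v_{i,n})-r_i)\big],\quad i=1,\dots,m.
\end{aligned}\tag{2}
$$
Write $\zeta_n=(x_n,v_n)$ and $\Delta_n=\zeta_n-\zeta_{n-1}$. We call a run of (2) *regular* if $\zeta_n$ converges weakly to a primal-dual solution $\bar\zeta=(\bar x,\bar v)$ and $\sum_{n\ge2}\|\Delta_n\|^2<+\infty$.

With $\sigma^{-1}v=(\sigma_i^{-1}v_i)_i$ and $\nu^{-1}v=(\nu_i^{-1}v_i)_i$, define the self-adjoint operators
$$
M(x,v)=(\tau^{-1}x-L^*v,\ \sigma^{-1}v-Lx),\qquad\Lambda(x,v)=(\eta^{-1}x,\ \nu^{-1}v).
$$
The following result is known (see [9, 16, 20]). We recall its proof because we need the summability of the steps.

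**Theorem 2** *If a primal-dual solution exists and $M-\frac12\Lambda$ is strongly positive, then every run of (2) is regular.*

**Proof.** The operator $\mathbf T(x,v)=(\partial f(x)-z+L^*v)\times(\partial g^*(v)+r-Lx)$ is maximally monotone. With $\mathbf F(x,v)=(\nabla h(x),\nabla l^*(v))$, the primal-dual solutions are the zeros of $\mathbf T+\mathbf F$, and (2) is equivalent to $-M\Delta_n-\mathbf F\zeta_{n-1}\in\mathbf T\zeta_n$. For any zero $\zeta$, monotonicity of $\mathbf T$ and cocoercivity of the gradients give
$$
-\langle M\Delta_n,\zeta_n-\zeta\rangle\ge\langle\mathbf F\zeta_{n-1}-\mathbf F\zeta,\zeta_n-\zeta\rangle\ge-\tfrac14\langle\Lambda\Delta_n,\Delta_n\rangle .
$$
In the equivalent norm induced by $M$ this reads
$$
\|\zeta_n-\zeta\|_M^2+\langle(M-\tfrac12\Lambda)\Delta_n,\Delta_n\rangle\le\|\zeta_{n-1}-\zeta\|_M^2.\tag{3}
$$
Hence $\sum\|\Delta_n\|^2<+\infty$, and the elements $-M\Delta_n+\mathbf F\zeta_n-\mathbf F\zeta_{n-1}$ of $(\mathbf T+\mathbf F)\zeta_n$ tend strongly to zero. By maximal monotonicity every weak cluster point of $(\zeta_n)$ is a zero, and Opial's lemma applies. ■

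**Remark 3** The operator $M-\frac12\Lambda$ is strongly positive if $\sigma_i<2\nu_i$ for all $i$ and
$$
\sum_{i=1}^m\frac{\|L_i\|^2}{\sigma_i^{-1}-(2\nu_i)^{-1}}<\frac1\tau-\frac1{2\eta}.
$$
This includes the Condat–Vũ range of [10]. It is also strongly positive under Vũ's condition
$$
2\min\{\tau^{-1},\sigma_1^{-1},\dots,\sigma_m^{-1}\}\,\min\{\eta,\nu_1,\dots,\nu_m\}\Big(1-\sqrt{\tau\textstyle\sum_i\sigma_i\|L_i\|^2}\Big)>1,
$$
which [4, Theorem 9] assumes without the factor $2$. For $m=1$, $h=0$ and $l=\delta_{\{0\}}$, the Lyapunov inequality and the convergence theorem of [1] give regularity whenever a primal-dual solution exists and $\tau\sigma_1\|L\|^2<4/3$. Below, the step sizes enter only through regularity.

**Remark 4** The requirement on the starting point holds automatically after one iteration. The primal averages of [4] are those defined below when the iterate $(x_2,v_2)$ of that paper is taken as the starting point.

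## 2 Convergence rates

Besides the ordinary averages
$$
x^N=\frac1N\sum_{n=1}^Nx_n,
$$
we consider for $N\ge2$, with $N'=\lceil N/2\rceil$, the *mixed averages*
$$
\hat x^N=\theta_Nx^N+\frac{1-\theta_N}{N-N'}\sum_{n=N'+1}^Nx_n,\qquad\theta_N=\min\big\{1,\|\zeta_N-\zeta_{N'}\|^{1/2}\big\}.\tag{4}
$$
These are convex combinations of $x_1,\dots,x_N$ whose weights are computed from the iterates alone. The dual averages $v^N$ and $\hat v^N$ are defined with the same weights.

**Theorem 5** *In Problem 1 consider a regular run of (2) with weak limit $(\bar x,\bar v)$, and let*
$$
I=\{i:\ L_i\bar x-r_i\notin\operatorname{int}C_i\}.
$$

*(a) If $I=\emptyset$, then there exist $c>0$ and $N_0\ge1$ such that*
$$
0\le P(x^N)-P(\bar x)\le\frac cN\qquad\forall N\ge N_0.\tag{5}
$$
*In particular, if $\operatorname{dom}g_i+\operatorname{dom}l_i=\mathcal G_i$ for all $i$, then (5) holds with $N_0=1$.*

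*(b) Suppose that $I\neq\emptyset$ and that $\mathcal G_i$ is finite-dimensional for every $i\in I$. Then the limits in*
$$
\mu:=\min_{i\in I}\ \lim_{N\to+\infty}N\,d_{C_i}(L_ix^N-r_i)
$$
*exist in $(-\infty,+\infty]$. If $\mu>0$, then (5) holds for some $c$ and $N_0$. If $\mu<0$, then $P(x^N)=+\infty$ for all large $N$. One has $\mu>0$ whenever*
$$
L_i(\operatorname{dom}f)-r_i\subseteq\operatorname{cl}C_i\quad\text{and}\quad L_ix_1-r_i\in\operatorname{int}C_i\qquad\forall i\in I.\tag{6}
$$

*(c) Suppose that $I=\emptyset$, or that the hypotheses of (b) hold with $\mu>0$. If at least one of the sequences $(x_n)$, $(v_n)$ converges strongly, then*
$$
P(\hat x^N)-P(\bar x)=o(1/N).
$$
*The strong convergence assumption is fulfilled under each of the conditions (d1), (d2), (d3).*

The proof uses three lemmas. Fix a regular run, let $\bar p,\bar w$ be as in (1), and introduce the nonnegative convex functions
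$$
\begin{aligned}
A(x)&=\varphi(x)-\varphi(\bar x)-\langle\bar p,x-\bar x\rangle,&\tilde A(p)&=\varphi^*(p)-\varphi^*(\bar p)-\langle p-\bar p,\bar x\rangle,\\
B(w)&=G(w)-G(\bar w)-\langle\bar v,w-\bar w\rangle,&\tilde B(v)&=G^*(v)-G^*(\bar v)-\langle\bar w,v-\bar v\rangle.
\end{aligned}
$$
The function $B$ is the separable sum of the nonnegative functions $B_i$ obtained in the same way from $G_i$. The linear terms cancel in the following sums:
$$
P(x)-P(\bar x)=A(x)+B(Lx-r),\qquad D(\bar v)-D(v)=\tilde B(v)+\tilde A(-L^*v).\tag{7}
$$
By (1) we also have
$$
A(x)+\tilde A(p)-\langle p-\bar p,x-\bar x\rangle=\varphi(x)+\varphi^*(p)-\langle p,x\rangle\ge0,\tag{8}
$$
and the analogous relation holds for $B$, $\tilde B$ and $G$.

Put $a_n=Lx_n-r$ and $(s_n,u_n)=M\zeta_n$. For $n\ge2$ define
$$
p_n=-L^*v_n-(s_n-s_{n-1}),\qquad w_n=a_n-(u_n-u_{n-1}).\tag{9}
$$
Then (2) is equivalent to
$$
p_n+z-\nabla h(x_{n-1})\in\partial f(x_n),\qquad w_n-\nabla l^*(v_{n-1})\in\partial g^*(v_n).\tag{10}
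$$
By regularity, $(s_n)$ and $(u_n)$ converge weakly, $p_n\rightharpoonup\bar p$ and $w_n\rightharpoonup\bar w$.

The first lemma is a form of the usual one-step estimate. As in [10], terms of the wrong sign are controlled by the summability of the squared steps.

**Lemma 6** *The sequence $E_n=\frac12\langle M(\zeta_n-\bar\zeta),\zeta_n-\bar\zeta\rangle$ converges, and the numbers*
$$
\varepsilon_n=A(x_n)+\tilde A(p_n)+B(w_n)+\tilde B(v_n),\qquad n\ge2,
$$
*have a finite sum.*

**Proof.** Convexity of $h$ and the descent lemma give, for all $x$,
$$
h(x)\ge h(x_n)+\langle\nabla h(x_{n-1}),x-x_n\rangle-\tfrac1{2\eta}\|x_n-x_{n-1}\|^2 .
$$
Adding the subgradient inequality for $f$ from (10) and taking the supremum over $x$, we obtain
$$
\varphi(x_n)+\varphi^*(p_n)-\langle p_n,x_n\rangle\le\tfrac1{2\eta}\|x_n-x_{n-1}\|^2.
$$
The same argument applies to each $g_i^*+l_i^*$. By (8),
$$
\varepsilon_n\le\langle p_n-\bar p,x_n-\bar x\rangle+\langle w_n-\bar w,v_n-\bar v\rangle+\tfrac12\langle\Lambda\Delta_n,\Delta_n\rangle .
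$$
Furthermore, (9) yields
$$
\langle p_n-\bar p,x_n-\bar x\rangle+\langle w_n-\bar w,v_n-\bar v\rangle=-\langle M\Delta_n,\zeta_n-\bar\zeta\rangle=E_{n-1}-E_n-\tfrac12\langle M\Delta_n,\Delta_n\rangle.\tag{11}
$$
Thus $E_n+\varepsilon_n\le E_{n-1}+\frac12\|\Lambda-M\|\|\Delta_n\|^2$. The sequence $(E_n)$ is bounded, $\varepsilon_n\ge0$, and the last term is summable. Both claims follow. ■

Lemma 6 controls $B$ at the points $w_n$, whereas (7) requires its values at the averages of the points $a_n$. The next lemma makes this passage. It does not refer to the algorithm.

**Lemma 7** *Let $\mathcal K$ be a Hilbert space, let $\Psi\in\Gamma(\mathcal K)$ be nonnegative, and put $C=\operatorname{dom}\Psi$. Let $(a_n)_{n\ge1}$, $(u_n)_{n\ge1}$, $(w_n)_{n\ge2}$ be sequences in $\mathcal K$ such that $(u_n)$ is bounded and*
$$
a_n=w_n+u_n-u_{n-1}\quad(n\ge2),\qquad S:=\sum_{n\ge2}\Psi(w_n)<+\infty .
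$$
*With $a^N=\frac1N\sum_{n=1}^Na_n$, consider for $\rho\ge0$ the property*
$$
\limsup_{N\to+\infty}\ \sup_{\|e\|\le\rho}N\,\Psi\Big(a^N+\frac eN\Big)<+\infty.\tag{12}
$$

*(i) If $w_n\rightharpoonup\bar w\in\operatorname{int}C$, then (12) holds for every $\rho\ge0$.*

*(ii) If $\mathcal K$ is finite-dimensional, $C\ne\mathcal K$ and $(u_n)$ converges, then $\mu=\lim_N N d_C(a^N)$ exists in $(-\infty,+\infty]$, and (12) holds whenever $0\le\rho<\mu$.*

**Proof.** (i) Choose $\omega,\beta>0$ with $\Psi\le\beta$ on $\mathbb B(\bar w,2\omega)$, and set
$$
R=\rho+\|a_1-\bar w\|+\sup_n\|u_n-u_1\|,\qquad k=\lceil R/\omega\rceil .
$$
By Mazur's lemma, $\bar w$ belongs to the strong closure of the convex hull of every tail of $(w_n)$. We can therefore choose, one after another, pairwise disjoint finite sets $J_1,\dots,J_k\subseteq\{2,3,\dots\}$ and convex combinations
$$
b_j=\sum_{n\in J_j}\lambda_nw_n\in\mathbb B(\bar w,\omega),\qquad j=1,\dots,k.
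$$
Put $\lambda_n=0$ for all other $n$. Let $N$ exceed all elements of these sets, and let $\|e\|\le\rho$. Then
$$
Na^N+e=(k+1)b+\sum_{n=2}^N(1-\lambda_n)w_n,\qquad b:=\frac{a_1+b_1+\dots+b_k+u_N-u_1+e}{k+1}.
$$
We have $\|b-\bar w\|\le(k\omega+R)/(k+1)\le2\omega$. The coefficients $k+1$ and $1-\lambda_n$ are nonnegative, and their sum is $(k+1)+(N-1)-k=N$. Jensen's inequality gives
$$
N\,\Psi\Big(a^N+\frac eN\Big)\le(k+1)\beta+S.\tag{13}
$$

(ii) The numbers $\Omega_K=\sup_{N\ge K}\|u_N-u_K\|$ tend to zero. For $N>K$,
$$
Na^N=Ka^K+(u_N-u_K)+\sum_{n=K+1}^Nw_n.\tag{14}
$$
Since $d_C$ is concave and $1$-Lipschitz continuous and $d_C(w_n)\ge0$, it follows that
$$
Nd_C(a^N)\ge Kd_C(a^K)-\Omega_K .
$$
Taking the lower limit in $N$ and then the upper limit in $K$ shows that $\mu$ exists and exceeds $-\infty$.

Let $0\le\rho<\mu$ and fix $K$ with $Kd_C(a^K)>\rho+\Omega_K$. The ball $\mathbb B(a^K,(\rho+\Omega_K)/K)$ is a compact subset of $\operatorname{int}C$, so $\Psi$ is bounded on it by some $\beta$. For $N>K$ and $\|e\|\le\rho$, relation (14) and Jensen's inequality give
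$$
N\,\Psi\Big(a^N+\frac eN\Big)\le K\,\Psi\Big(a^K+\frac{u_N-u_K+e}K\Big)+\sum_{n=K+1}^N\Psi(w_n)\le K\beta+S.\qquad\blacksquare
$$

We return to the regular run fixed above.

**Lemma 8** *If $x_n\to\bar x$ or $v_n\to\bar v$, then $\zeta_N-\zeta_{N'}\to0$.*

**Proof.** For $k,n\ge2$, relation (8) and its analogue give
$$
\langle p_k-\bar p,x_n-\bar x\rangle\le A(x_n)+\tilde A(p_k),\qquad\langle w_n-\bar w,v_k-\bar v\rangle\le B(w_n)+\tilde B(v_k).
$$
We add these inequalities and insert (9). The terms $\pm\langle L(x_n-\bar x),v_k-\bar v\rangle$ cancel, which leaves
$$
\langle s_{k-1}-s_k,x_n-\bar x\rangle+\langle u_{n-1}-u_n,v_k-\bar v\rangle\le\varepsilon_k+\varepsilon_n.\tag{15}
$$

Suppose that $x_n\to\bar x$, and fix $K\ge1$. Summing (15) over all pairs with $K<k<n\le N$ yields
$$
\sum_{n=K+1}^N\langle s_K-s_{n-1},x_n-\bar x\rangle+\sum_{k=K+1}^N\langle u_k-u_N,v_k-\bar v\rangle\le N\sum_{n>K}\varepsilon_n .
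$$
The first sum is $o(N)$, since $(s_n)$ is bounded. In the second we have $u_k-u_N=\sigma^{-1}(v_k-v_N)-L(x_k-x_N)$, and the contribution of the term containing $L$ is $o(N)$ as well. We divide by $N$, let $N\to+\infty$, and then let $K\to+\infty$. As finitely many bounded terms do not affect the upper limit, we obtain
$$
\limsup_{N\to+\infty}\frac1N\sum_{k=1}^N\langle\sigma^{-1}(v_k-v_N),v_k-\bar v\rangle\le0.\tag{16}
$$
Write $|v|^2=\langle\sigma^{-1}v,v\rangle$. Twice the $k$-th summand in (16) equals
$$
|v_k-v_N|^2+|v_k-\bar v|^2-|v_N-\bar v|^2 .
$$
The sequence $|v_n-\bar v|^2$ converges, because $E_n$ converges and $x_n\to\bar x$. Hence (16) implies that $V_N:=\frac1N\sum_{k=1}^N|v_k-v_N|^2\to0$. Consequently
$$
|v_N-v_{N'}|^2\le\frac2{N'}\sum_{k=1}^{N'}\big(|v_N-v_k|^2+|v_k-v_{N'}|^2\big)\le4V_N+2V_{N'}\to0 .
$$
Together with $x_N-x_{N'}\to0$ this proves the claim.

If $v_n\to\bar v$, we sum (15) over $K<n<k\le N$ and use $s_n-s_N=\tau^{-1}(x_n-x_N)-L^*(v_n-v_N)$. The same argument then applies with the primal and dual variables interchanged. ■

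**Proof of Theorem 5.** Put $a^N=Lx^N-r$. By (9) and Lemma 6, the general hypotheses of Lemma 7 hold for $\Psi=B_i$ and the $i$-th components of $a_n,u_n,w_n$. Note that $\operatorname{dom}B_i=C_i$. Jensen's inequality also gives
$$
N A(x^N)\le A(x_1)+\sum_{n\ge2}\varepsilon_n<+\infty.\tag{17}
$$

(a) Lemma 7(i) applies to every block. Together with (17) it provides, for any $\rho>0$, constants $c$ and $N_0$ such that
$$
A(x^N)+B\Big(a^N+\frac eN\Big)\le\frac cN\qquad\text{for }N\ge N_0,\ \|e\|\le\rho.\tag{18}
$$
For $e=0$ this is (5), by (7). If $G$ is finite everywhere, then every $P(x^N)$ is finite, and enlarging $c$ allows $N_0=1$.

(b) For $i\in I$ the sequence $(u_{i,n})$ converges weakly in a finite-dimensional space, hence strongly, and $C_i\ne\mathcal G_i$. The limits therefore exist by Lemma 7(ii).

If $\mu>0$, fix $\rho\in(0,\mu)$ and use Lemma 7(ii) for $i\in I$ and Lemma 7(i) for $i\notin I$. This gives (18) for this $\rho$, and hence (5). If $\mu<0$, there is an $i$ with $L_ix^N-r_i\notin C_i$ for all large $N$, so that $P(x^N)=+\infty$.

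Finally, assume (6). Since $x_n\in\operatorname{dom}f$ for all $n$, concavity gives for $i\in I$
$$
Nd_{C_i}(L_ix^N-r_i)\ge\sum_{n=1}^Nd_{C_i}(L_ix_n-r_i)\ge d_{C_i}(L_ix_1-r_i)>0 .
$$

(c) In both cases (18) holds for some $\rho>0$. Summing the second identity in (9) over $N'<n\le N$, we find
$$
L\hat x^N-r=\theta_N\Big(a^N+\frac{e_N}N\Big)+\frac{1-\theta_N}{N-N'}\sum_{n=N'+1}^Nw_n,\qquad e_N:=\frac{N(1-\theta_N)}{(N-N')\theta_N}(u_N-u_{N'}).
$$
If $\theta_N=0$, then $u_N=u_{N'}$, and the identity holds with $e_N:=0$. If $\theta_N=1$, then $e_N=0$. In the remaining case $\|u_N-u_{N'}\|\le\|M\|\theta_N^2$. Since $N-N'\ge N/3$, we always have $\|e_N\|\le3\|M\|\theta_N$.

By Lemma 8, $\theta_N\to0$, so $\|e_N\|\le\rho$ for large $N$. For such $N$, relation (7), convexity and (18) give
$$
N\big(P(\hat x^N)-P(\bar x)\big)\le c\,\theta_N+3\sum_{n>N'}\varepsilon_n,\tag{19}
$$
and the right-hand side tends to zero.

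Under (d1) the sequence $(x_n)$ converges strongly, and under (d2) the sequence $(v_n)$ does. Under (d3) we have $A(x)\ge\frac\gamma2\|x-\bar x\|^2$ for some $\gamma>0$, so $x_n\to\bar x$ by Lemma 6. ■

**Remark 9** In (a), the behaviour of $G$ far from $\bar w$ does not affect the constant. Suppose that $B\le\beta$ on $\mathbb B(\bar w,2\omega)$ and put $R=\|L(x_1-\bar x)\|+\sup_n\|u_n-u_1\|$. Applying (13) in the space $\mathcal G$, we see that (5) holds for all large $N$ with
$$
c=A(x_1)+\sum_{n\ge2}\varepsilon_n+\Big(\frac R\omega+2\Big)\beta .
$$
The index $N_0$ comes from Mazur's lemma, and we give no a priori bound for it. Since $\rho$ is arbitrary in (a), estimate (19) also shows that $P(\hat x^N)-P(\bar x)=\mathcal O(1/N)$ whenever $I=\emptyset$, with or without strong convergence.

**Remark 10** If $y\in\partial G(a^N)$, then $NB(a^N+e/N)\ge\langle y-\bar v,e\rangle$ for all $e$. Hence (18) gives $\|y-\bar v\|\le c/\rho$ for $N\ge N_0$. When $G$ is finite everywhere, the set $\bigcup_{N\ge1}\partial G(Lx^N-r)$ is therefore bounded. Conditions (d1)–(d3) are used in [4, Theorem 9(d)] only to obtain this boundedness, so that statement remains true when they are deleted.

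**Remark 11** By (9), Lemma 7 also applies to $\Psi=\tilde A$ with $(-L^*v_n,s_n,p_n)$ in place of $(a_n,u_n,w_n)$. Suppose that $z-L^*\bar v\in\operatorname{int}(\operatorname{dom}f^*+\operatorname{dom}h^*)$. The proof above, with the second identity in (7), gives $D(\bar v)-D(v^N)=\mathcal O(1/N)$. If one of the two sequences converges strongly, it gives $D(\bar v)-D(\hat v^N)=o(1/N)$. If also $I=\emptyset$, the respective rates hold for the unrestricted duality gaps $P(x^N)-D(v^N)$ and $P(\hat x^N)-D(\hat v^N)$.

## 3 Sharpness of the results

In this section $m=1$, $h=0$, $z=0$ and $\sigma:=\sigma_1$. Except in Proposition 12 we take $l=\delta_{\{0\}}$, so that $G=g$, and $\tau\sigma\|L\|^2<1$, so that Theorem 2 applies.

### 3.1 Solutions on the boundary

Among conditions on $g$, $l$ and the point $L\bar x-r$, the one in Theorem 5(a) is the weakest possible.

**Proposition 12** *Let $g,l$ be as in Problem 1, let $\tau,\sigma>0$, and let $\bar w$ satisfy $\partial G(\bar w)\ne\emptyset$. The following are equivalent:*

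*(i) $\bar w\in\operatorname{int}\operatorname{dom}G$;*

*(ii) for every choice of the remaining data and every regular run with $L\bar x-r=\bar w$, one has $P(x^N)-P(\bar x)=\mathcal O(1/N)$.*

**Proof.** Theorem 5(a) shows that (i) implies (ii). If (i) fails, then $\bar w$ belongs to the convex set $\operatorname{dom}G$ but not to its algebraic interior. Hence there is $d\ne0$ with $\bar w+td\notin\operatorname{dom}G$ for all $t>0$. Take $\bar v\in\partial G(\bar w)$ and
$$
\mathcal H=\mathbb R,\qquad Lx=xd,\qquad r=-\bar w,\qquad f(x)=\frac{x^2}{2\tau}-\langle\bar v,d\rangle x,\qquad(x_1,v_1)=(1,\bar v).
$$
Then $(0,\bar v)$ is a primal-dual solution. Since $\bar w-\nabla l^*(\bar v)\in\partial g^*(\bar v)$, induction gives $x_n=2^{1-n}$, $y_n=0$ and $v_n=\bar v$. This run is regular, and $P(x^N)=+\infty$ for every $N$ because $x^N>0$. ■

The three possible signs of $\mu$ all occur on a single problem in the plane.

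**Example 13** Let $\mathcal H=\mathcal G=\mathbb R^2$, $L=\operatorname{Id}$, $r=0$, $\tau=1$, $\sigma=1/4$ and
$$
f(s,t)=\frac{s^2+t^2+t}2,\qquad g(s,t)=\begin{cases}s^2/t,&t>0,\\0,&s=t=0,\\+\infty,&\text{otherwise}.\end{cases}
$$
Then $g^*$ is the indicator function of $\{(\alpha,\beta):\beta+\alpha^2/4\le0\}$, and $\bar x=0$, $\bar v=(0,-1/2)$ is a primal-dual solution with $P(\bar x)=0$. For $\mu\in\mathbb R$ start from $x_1=(1,1+\mu/2)$ and $v_1=0$. Substitution in (2) shows that
$$
x_n=\Big(2^{1-n},\ \big(2+\tfrac\mu2\big)2^{1-n}-\big(\tfrac34\big)^{n-1}\Big),\qquad v_n=\Big(0,\ \tfrac12\big(\tfrac34\big)^{n-1}-\tfrac12\Big).
$$
Therefore
$$
Nx^N=\Big(2-2^{1-N},\ \mu+4\big(\tfrac34\big)^N-(4+\mu)2^{-N}\Big).
$$
As $d_{\operatorname{dom}g}(s,t)=t$, the margin in Theorem 5(b) equals $\mu$.

- If $\mu>0$, then $NP(x^N)\to\mu/2+4/\mu$. The ordinary averages have exact order $1/N$, so they cannot replace the mixed averages in Theorem 5(c).
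- If $\mu<0$, then $P(x^N)=+\infty$ for large $N$.
- If $\mu=0$, then every $x^N$ lies in $\operatorname{int}\operatorname{dom}g$, but $P(x^N)\ge\frac1{4N}(4/3)^N\to+\infty$.

In all three cases the iterates converge linearly and $P(x_n)=+\infty$ for large $n$.

### 3.2 Lower bounds for arbitrary weights

Let
$$
\operatorname{err}_N=\inf\{P(x)-\min P:\ x\in\operatorname{conv}\{x_1,\dots,x_N\}\}.
$$
This quantity bounds from below the error of every averaging rule, including rules that choose their weights with full knowledge of the problem. A standard type of slow-convergence construction (compare [12, 14]) shows that $o(1/N)$ in Theorem 5(c) cannot be replaced by a prescribed faster rate.

**Proposition 14** *For every positive sequence $\gamma_N\to0$ there is an instance with $\mathcal H=\mathcal G=\mathbb R$ and $g=0$, and a regular run, such that $\limsup_N N\operatorname{err}_N/\gamma_N=+\infty$.*

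**Proof.** Take $L=\frac12\operatorname{Id}$, $r=0$ and $\tau=\sigma=1$. Choose integers $1\le n_0<n_1<\dots$ with $\gamma_{n_k}\le8^{-k}$, and put $\alpha_k=2^{-k-2}/n_k$. Let $f$ be the even continuous convex function with $f(0)=0$ whose slope is $\alpha_k$ on $(2^{-k-1},2^{-k})$ and $\alpha_0$ on $(1,+\infty)$.

Starting from $(1,0)$ we have $v_n=0$ and $x_{n+1}=\operatorname{prox}_f(x_n)\in[0,x_n]$. A step that ends below $2^{-k}$ has length at most $\alpha_k$. Hence $x_n\ge2^{-k}-n_k\alpha_k=\frac34\,2^{-k}$ for $n\le n_k$. It follows that $n_k\operatorname{err}_{n_k}\ge n_k\alpha_k2^{-k-2}\ge2^{k-4}\gamma_{n_k}$. ■

We next show that the strong convergence assumption in Theorem 5(c) cannot be dropped, whatever the weights. Proximal, projection and splitting iterations that converge only weakly were constructed in [6, 14, 15]. Here we also need to control the speed at which the iterates move, and we use a different construction. We write $w_+$ for the componentwise positive part of $w$, and $\ell^2_+$ for the nonnegative cone.

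**Theorem 15** *Let $\mathcal H=\mathcal G=\ell^2$, $f=\delta_{\ell^2_+}$, $g(w)=2\|w_+\|$ and $\tau=\sigma=1$. There exist an operator $L$ with $0<\|L\|<1$, a vector $r$, a regular run of (2) and a constant $c>0$ such that*
$$
\operatorname{err}_N\ge\frac cN\qquad\forall N\ge1 .
$$

**Proof.** Coordinates are indexed by $j\ge0$. Put $q=10^{-5}$, $\kappa_k=q^{k+1}$ and
$$
(Lx)(j)=\kappa_{2j}x(j)-\kappa_{2j+1}x(j+1),\qquad r(j)=\kappa_{2j+1}^2,\qquad x_1=(1,0,0,\dots),\qquad v_1=0 .
$$
Then $\|L\|\le2q$, the origin is a primal-dual solution, and $\min P=0$. The run is regular by Theorem 2. We will see that the iterates pass through the coordinates one after another, on the time scales $1/\kappa_k$, and lose almost none of their norm.

*Step 1: the recursion.* Put $\mathcal E_n=\frac12\langle M\zeta_n,\zeta_n\rangle$. By (3), $\mathcal E_n\le\mathcal E_1=\frac12$. Since
$$
(1-2q)\|\zeta_n\|^2\le2\mathcal E_n\le(1+2q)\|\zeta_n\|^2,
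$$
we have $\|\zeta_n\|<2$. The function $g^*$ is the indicator function of $\ell^2_+\cap\mathbb B(0,2)$, so the ball constraint is never active and
$$
x_{n+1}=(x_n-L^*v_n)_+,\qquad v_{n+1}=(v_n+Ly_n-r)_+ .
$$
In particular $w_n\le0$ componentwise, and $\langle p_n,x_n\rangle=\langle w_n,v_n\rangle=0$. The algebraic identity (11), with the origin in place of $\bar\zeta$, becomes
$$
\mathcal E_{n-1}-\mathcal E_n=\tfrac12\langle M\Delta_n,\Delta_n\rangle+\langle r,v_n\rangle.\tag{20}
$$

For integers $t\ge0$ interlace the two sequences by setting $\xi_t(2j)=x_{t+1}(j)$ and $\xi_t(2j+1)=v_{t+1}(j)$. Put $\xi_t(-1)=0$ and $\tilde\xi_t=2\xi_{t+1}-\xi_t$. Then $0\le\xi_t(k)<2$ and
$$
\xi_{t+1}(k)=\big(\xi_t(k)+F_t(k)-O_t(k)\big)_+,
$$
where the inflow $F_t(k)$ and the outflow $O_t(k)$ are
$$
\begin{aligned}
F_t(k)&=\kappa_{k-1}\xi_t(k-1),&O_t(k)&=\kappa_k\xi_t(k+1)&&\text{for even }k,\\
F_t(k)&=\kappa_{k-1}\tilde\xi_t(k-1),&O_t(k)&=\kappa_k\big(\tilde\xi_t(k+1)+\kappa_k\big)&&\text{for odd }k.
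\end{aligned}
$$
For even $k$ we have $\xi_{t+1}(k)-\xi_t(k)\ge-2\kappa_k$, so $-2\kappa_k\le\tilde\xi_t(k)\le4$. It follows that, for all $k$,
$$
|F_t(k)|\le4\kappa_{k-1},\qquad0\le O_t(k)\le5\kappa_k .
$$
Hence
$$
\xi_t(k)\le4t\kappa_{k-1}\qquad(k\ge1).\tag{21}
$$

Moreover, $F_t(k)=0$ whenever $\xi_t(k-1)=\xi_{t+1}(k-1)=0$. By induction on the coordinate, if $\xi_t(j)=0$ for all $j<k$, then the same is true at time $t+1$. Let $T_k$ be the first time at which this happens, with $T_k=+\infty$ if it never does. Thus $0=T_0\le T_1\le\dots$.

For $t\ge T_k$, the increment $|\xi_{t+1}(j)-\xi_t(j)|$ vanishes for $j<k$. It is at most $5\kappa_k$ for $j=k$ and at most $5\kappa_{j-1}$ for $j>k$. Therefore $\|\xi_{t+1}-\xi_t\|^2\le51\kappa_k^2$ and $\langle r,v_{t+2}\rangle\le2\sum_{j\ge k}\kappa_j^2\le3\kappa_k^2$. With (20) we obtain
$$
\mathcal E_{t+1}-\mathcal E_{t+2}\le30\kappa_k^2,\qquad\sup_j|\tilde\xi_t(j)-\xi_t(j)|\le10\kappa_k\qquad(t\ge T_k).\tag{22}
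$$

*Step 2: the passage times.* We prove by induction on $k\ge0$ that
$$
\xi_{T_k}(k)\ge0.9\qquad\text{and}\qquad T_{k+1}\le10/\kappa_k.\tag{23}
$$
Assume (23) for all smaller indices. Then $T_k\le10q/\kappa_k$, which is also true for $k=0$. Let $T_k\le t\le10/\kappa_k$. By (22),
$$
\mathcal E_1-\mathcal E_{t+1}\le\sum_{j=0}^k30\kappa_j^2\cdot\frac{10}{\kappa_j}\le301q,
$$
so $\|\xi_t\|^2\ge(1-602q)/(1+2q)\ge0.99$. By (21), $\xi_t(j)\le40q^{j-k-1}$ for $j\ge k+2$. Consequently $\xi_t(k)^2+\xi_t(k+1)^2\ge0.98$, and hence
$$
\xi_t(k)+\xi_t(k+1)\ge0.98.\tag{24}
$$
At $t=T_k$, estimate (21) gives $\xi_t(k+1)\le40q$. This proves the first claim in (23).

If in addition $\xi_{t+1}(k)>0$, then the recursion and (22) give
$$
\begin{aligned}
\xi_{t+1}(k)&\le\xi_t(k)-\kappa_k\big(\xi_t(k+1)-10\kappa_k\big),\\
\xi_{t+1}(k+1)&\ge\xi_t(k+1)+\kappa_k\big(\xi_t(k)-10\kappa_k\big)-5\kappa_{k+1}.
\end{aligned}
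$$
By (24), the difference $\xi_t(k+1)-\xi_t(k)$ increases in such a step by at least $\kappa_k(0.98-25q)\ge\kappa_k/2$. It stays in $(-2,2)$, so this cannot happen in all of the $8/\kappa_k$ steps following $T_k$. Hence $T_{k+1}\le T_k+8/\kappa_k\le10/\kappa_k$, and (23) is proved.

From (21) and (23) we also get
$$
T_k\ge\frac1{5\kappa_{k-1}}\qquad(k\ge1).\tag{25}
$$

*Step 3: a lower bound for the primal coordinates.* Let $k$ be even and put $\psi_t=q\,\xi_t(k)+\xi_t(k+2)$. Since $q\kappa_k=\kappa_{k+1}$, the terms containing $\xi_t(k+1)$ cancel in the recursion, and (21) gives
$$
\psi_{t+1}\ge\psi_t-\kappa_{k+2}\xi_t(k+3)\ge\psi_t-4t\kappa_{k+2}^2 .
$$
For $T_k\le t\le T_{k+2}$ we have $t\le10/\kappa_{k+1}$. By (23) it follows that
$$
\xi_t(k)+\xi_t(k+2)\ge\psi_t\ge0.9q-2t^2\kappa_{k+2}^2\ge0.9q-200q^2\ge q/2.\tag{26}
$$

*Step 4: conclusion.* Fix $N\ge1$. Let $J\ge1$ be the least integer with $N\le T_{2J}$, which exists by (25). By (26), (21) and (23), each of $x_1,\dots,x_N$ satisfies
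$$
x\ge0,\qquad\sum_{j=0}^Jx(j)\ge q/2,\qquad x(J+1)\le40q^2 .
$$
The same inequalities hold for every $x\in\operatorname{conv}\{x_1,\dots,x_N\}$. For such $x$,
$$
\sum_{j=0}^J\frac{(Lx-r)(j)}{\kappa_{2j+1}}=\sum_{j=0}^J\Big(\frac{x(j)}q-x(j+1)-\kappa_{2j+1}\Big)\ge\Big(\frac1q-1\Big)\frac q2-42q^2\ge\frac14 .
$$
As $\sum_{j=0}^J\kappa_{2j+1}^{-1}\le2/\kappa_{2J+1}$, some coordinate of $Lx-r$ is at least $\kappa_{2J+1}/8$.

If $J\ge2$, then $N>T_{2J-2}\ge1/(5\kappa_{2J-3})$, so $\kappa_{2J+1}\ge q^4/(5N)$. The last bound also holds for $J=1$, since $\kappa_3=q^4$. With $c=q^4/40$ we have shown that
$$
\max_j\,(Lx-r)(j)\ge\frac cN\qquad\forall x\in\operatorname{conv}\{x_1,\dots,x_N\}.\tag{27}
$$
Thus $P(x)=2\|(Lx-r)_+\|\ge c/N$ on this set. ■

The same construction shows that finite dimensionality cannot be removed from Theorem 5(b).

**Proposition 16** *There is an instance with $\mathcal H=\mathcal G=\ell^2\times\mathbb R$ and a regular run such that (6) holds and every point $Lx_n-r$ lies in $\operatorname{int}\operatorname{dom}g$, while $P(x^N)\to+\infty$.*

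**Proof.** We keep the data, the run and the constant $c$ from the preceding proof, and we mark the new data by primes. By (27) there are indices $j_N$ with $(Lx^N-r)(j_N)\ge c/N$. For fixed $j$ we have $(Lx_n-r)(j)=-r(j)<0$ once $n>T_{2j+3}$, so $j_N=j$ for only finitely many $N$. We can therefore put $\lambda_j=\max(\{1\}\cup\{N^2:j_N=j\})$. Define
$$
L'(x,b)=(Lx,b/2),\qquad r'=(r,0),\qquad f'(x,b)=f(x)+\delta_{[0,+\infty)}(b)+b^2/2,
$$
$$
g'(w,b)=g(w)+\delta_{[0,+\infty)}(b)+\sup_j\lambda_j\big(w(j)-cb/2\big)_+ .
$$
The function $g'$ is proper, convex and lower semicontinuous. For $b>0$ only finitely many terms in the supremum are nonzero, so $\operatorname{int}\operatorname{dom}g'=\ell^2\times(0,+\infty)$. The origin is a primal-dual solution and $\|L'\|=1/2$, so every run is regular.

We have $g'(w,b)\ge g(w)$, with equality at $(w_n,0)$ because $w_n\le0$. Hence $v_n\in\partial g(w_n)$ implies $(v_n,0)\in\partial g'(w_n,0)$. By (10), the sequences
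$$
x_n'=(x_n,2^{1-n}),\qquad v_n'=(v_n,0)
$$
form a run for the new data. This run satisfies (6), and every $L'x_n'-r'$ lies in $\operatorname{int}\operatorname{dom}g'$. The last coordinate of $L'(x')^N-r'$ is at most $1/N$. Therefore
$$
P'\big((x')^N\big)\ge\lambda_{j_N}\Big(\frac cN-\frac c{2N}\Big)\ge\frac{cN}2.\qquad\blacksquare
$$

## References

[1] S. Banert, M. Upadhyaya, P. Giselsson, *The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$*, arXiv:2309.03998, 2023

[2] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011

[3] H.H. Bauschke, T.T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491, 2026

[4] R.I. Boţ, E.R. Csetnek, *On the convergence rate of a forward-backward type primal-dual splitting algorithm for convex optimization problems*, Optimization 64(1), 5–23, 2015

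[5] R.I. Boţ, C. Hendrich, *Convergence analysis for a primal-dual monotone + skew splitting algorithm with applications to total variation minimization*, Journal of Mathematical Imaging and Vision 49(3), 551–568, 2014

[6] M.N. Bùi, P.L. Combettes, *The Douglas–Rachford algorithm converges only weakly*, SIAM Journal on Control and Optimization 58(2), 1118–1120, 2020

[7] A. Chambolle, T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, Journal of Mathematical Imaging and Vision 40(1), 120–145, 2011

[8] A. Chambolle, T. Pock, *On the ergodic convergence rates of a first-order primal-dual algorithm*, Mathematical Programming 159, 253–287, 2016

[9] L. Condat, *A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms*, Journal of Optimization Theory and Applications 158(2), 460–479, 2013

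[10] S. Dai, M. Yan, *Unified ergodic primal-dual gap rates with unhalved primal stepsizes*, arXiv:2606.21482, 2026

[11] D. Davis, *Convergence rate analysis of primal-dual splitting schemes*, SIAM Journal on Optimization 25(3), 1912–1943, 2015

[12] D. Davis, W. Yin, *Convergence rate analysis of several splitting schemes*, arXiv:1406.4834, 2014

[13] Y. Gao, C. Kroer, D. Goldfarb, *Increasing iterate averaging for solving saddle-point problems*, arXiv:1903.10646, 2019

[14] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM Journal on Control and Optimization 29(2), 403–419, 1991

[15] H.S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Analysis 57(1), 35–61, 2004

[16] D.A. Lorenz, T. Pock, *An inertial forward-backward algorithm for monotone inclusions*, Journal of Mathematical Imaging and Vision 51(2), 311–325, 2015

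[17] Y. Pu, M.K. Tam, L. Timms, *A fast proximal-gradient algorithm for decentralised optimisation*, arXiv:2611.13521, 2026

[18] A. Rakhlin, O. Shamir, K. Sridharan, *Making gradient descent optimal for strongly convex stochastic optimization*, Proceedings of the 29th International Conference on Machine Learning, 2012

[19] S.M. Robinson, *An application of error bounds for convex programming in a linear space*, SIAM Journal on Control 13(2), 271–273, 1975

[20] B.C. Vũ, *A splitting algorithm for dual monotone inclusions involving cocoercive operators*, Advances in Computational Mathematics 38(3), 667–681, 2013

[21] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, Singapore, 2002
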